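# Accelerated Low-Rank Gradient Descent with Unknown Active Directions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Many high-dimensional objectives can be minimized accurately by moving along a few directions of a fixed basis. For smooth and strongly convex objectives with condition number $\kappa$, Adaptive Low-Rank Gradient Descent (AdaLRGD) exploits this with $\mathcal O(\kappa r\ln(r/\epsilon))$ directional derivatives, provided that the $r$ useful directions are listed first and the residual errors are known. We remove both requirements and also lower the complexity. Our method competes with the *best* $r$ directions of the basis, without knowing which they are, using $\mathcal O(\sqrt\kappa\,r\ln(1/\epsilon)+\kappa r)$ directional derivatives in expectation. The bound is independent of the dimension $d$ once $r$ is at least a fixed positive power of $\ln d$, and otherwise grows by a factor $\mathcal O(\ln\ln d)$. The method thus attains the accelerated rate of an algorithm that is told the subspace, plus a search cost that does not grow with the accuracy. We show that a search cost of order $\kappa r$ is unavoidable.**

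## I. Introduction

Low-rank structure offers a way around the cost of full gradients. If a small subspace through the initialization contains a nearly optimal point, then a few directional derivatives per iteration should suffice. Cosson et al. [2] developed this idea into Low-Rank Gradient Descent. Jadbabaie, Makur and Reisizadeh [1] analyzed its adaptive variant AdaLRGD, which activates the columns of a given orthonormal matrix in a prescribed order. Our aim is to let the algorithm find the useful columns itself, and to pay for finding them only once.

**Problem setup.** Let $f:\mathbb R^d\to\mathbb R$, $d\ge3$, be $L$-smooth and $\mu$-strongly convex, with minimum $f^*$ and $\kappa:=L/\mu$. One call to the *directional oracle* returns the exact value of $\langle\nabla f(\theta),\mathbf u\rangle$ for a chosen point $\theta$ and unit vector $\mathbf u$. As in [1], only oracle calls are counted, the initialization $\theta_0$ has distribution $\rho$, and the goal is an expected suboptimality of at most $\epsilon$. We write $\Delta_0$ for $\mathbb E[f(\theta_0)]-f^*$, or for any known upper bound on it.

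Fix an orthonormal matrix $\mathbf U=[\mathbf u_1\cdots\mathbf u_d]$ and let $[p]:=\{1,\dots,p\}$. For integers $p,m\ge0$, define the residual

$$\Delta_{p,m}:=\mathbb E_{\theta_0\sim\rho}\Big[\min_{T\subseteq[d],\,|T|\le m}\ \min_{\theta\in\theta_0+\mathrm{span}(\mathbf u_i:\,i\in[p]\cup T)}f(\theta)\Big]-f^*.\tag{1}$$

The first $p$ columns are trusted in advance, and $p=0$ is allowed. The other $m$ columns are the best possible ones and may depend on $\theta_0$. The residuals of [1] are $\Delta_{r,0}$, and $\Delta_{p,m}\le\Delta_{p+m,0}$.

The main theorem of [1] bounds the complexity of AdaLRGD by $\kappa r\ln(2r\Delta_0/\epsilon)$ when $\Delta_{r,0}\le\epsilon/2<\Delta_{r/2,0}$. This guarantee has three limitations. One useful column near the end of $\mathbf U$ can force $r$ to be of order $d$. The stage lengths depend on the residuals. Finally, each additional digit of accuracy costs order $\kappa r$ calls.

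We address all three with a method called SeekLRGD. Assuming only $\Delta_{p,m}\le\epsilon/2$, and with $r=p+m$, it needs

$$\mathcal O\big(\sqrt\kappa\,r\ln(2\Delta_0/\epsilon)+\kappa m\big)$$

calls in expectation whenever $\ln d\le r^{\mathcal O(1)}$. The gradients of $f$ may be dense.

**Related work.** If the subspace is known, Nesterov's method [3] applied inside it takes $\mathcal O(\sqrt\kappa\,r\ln(2\Delta_0/\epsilon))$ calls. The difficulty is to keep this rate when the subspace is unknown, which is a problem of sparse optimization from scalar queries.

The methods in [4], [5] recover gradients by compressed sensing and assume that the *gradients* are approximately sparse. For an $r$-sparse *solution*, zeroth-order hard thresholding [6] takes $\mathcal O(\kappa^2k\ln(1/\epsilon))$ queries with $k$ of order $\kappa^4r$, up to an error floor. The best dependence on $\kappa$ that we know in high dimension comes from the multistage mirror methods of [7], [8]. The estimator $\langle\nabla f,\xi\rangle\xi$ with random signs $\xi$ satisfies their noise condition. For an $r$-sparse minimizer this gives order $\kappa r\ln(1/\epsilon)$ calls, up to logarithmic factors in $d$. The acceleration in [8] reduces the number of iterations but not the order of this count. These restart analyses pay $\kappa r$ for every halving of the error, whereas we pay it once. Accelerated methods with a factor $\sqrt d$ appear in [9], and lower bounds for exact function values in [10].

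We use several known ideas. The inner iteration is the linear coupling form of acceleration [11], and decreasing soft thresholds are familiar from homotopy methods [12]. The search combines precision sampling [13] with the adaptive location scheme of Indyk, Price and Woodruff [14], which [5] applied to gradients. Our rule for revisiting directions is related to apple tasting [15] and to polynomial potentials for bandits [16]. The lower bound follows the change-of-measure approach to adaptive sensing [17].

## II. SeekLRGD Algorithm

We work in the coordinates $x=\mathbf U^\top(\theta-\theta_0)$ and continue to write $f(x)$, so the initialization is $0$. For an index set $I$, the vector $x_I$ agrees with $x$ on $I$ and vanishes elsewhere. Any linear measurement of a gradient costs one oracle call.

The method runs in stages with thresholds $\lambda_0>\lambda_1>\cdots$. A stage protects the trusted coordinates and those that are already larger than its threshold. It then takes $N$ accelerated steps, each inside an active set $I_t$. Unprotected coordinates of the momentum sequence $z_t$ are shrunk toward zero, which keeps the active sets small on average. New coordinates enter through a random search. A coordinate earns credit when its derivative is observed to be large, and it spends that credit on being observed again.

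**Algorithm 1** SeekLRGD

**Require:** $\theta_0\sim\rho$, $\mathbf U$, $p$, $L$, $\mu$, $\Delta_0$. Set $w_0=0$.

For $s=0,1,2,\dots$:

1. Set $\nu=\lambda_s/N$, $W=[p]\cup\{i:|w_{s,i}|>\lambda_s\}$, $x_0=z_0=(w_s)_W$, and $c_i=0$ for all $i$.
2. For $t=1,\dots,N$:
   - Set $y_t=\frac{t-1}{t+1}x_{t-1}+\frac2{t+1}z_{t-1}$. Write $h_t:=\frac{t}{4L\nu}\nabla f(y_t)$, a vector accessed only through the oracle.
   - Set $D_t=\mathrm{Search}(h_t)$.
   - Independently, put each $i$ in $R_t$ with probability $c_i^{3/2}/(N+c_i^{3/2})$.
   - Query the partial derivatives at $y_t$ on $I_t=W\cup\mathrm{supp}(z_{t-1})\cup R_t\cup D_t$. Set $\hat h_t=(h_t)_{I_t}$.
   - Set $x_t=y_t-\frac1L\nabla f(y_t)_{I_t}$.
   - Set $z_t=\arg\min_z\{\frac12\|z-z_{t-1}+\nu\hat h_t\|^2+\nu\|z_{W^c}\|_1\}$.
   - Update $c_i\leftarrow c_i-\mathbf 1\{i\in R_t\}+\lfloor|\hat h_{t,i}|\rfloor$ for all $i$.
3. Set $w_{s+1}=x_N$.

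### A. Determining the parameters of SeekLRGD

*1) Number of iterations per stage:* Every stage has $N=\lceil128\sqrt\kappa\rceil$ iterations. We have not optimized the constants.

*2) Thresholds:* We take

$$m_0:=\frac{p+1}{\sqrt\kappa},\qquad\lambda_s:=2^{-s}\sqrt{\frac{\Delta_0}{\mu m_0}}.\tag{2}$$

This schedule does not involve $m$, $\epsilon$ or the residuals. A stage has no preset query budget, and its cost is determined by the gradients it encounters.

*3) Search routine:* The routine finds a coordinate with $|h_i|\ge1$ with odds at least $|h_i|^{3/2}/(2N)$, using roughly $\|h\|^2/N$ calls. Lemma 2 gives the precise statement, and its proof gives the construction.

## III. Main Results

Throughout, $\mathcal O(\cdot)$ hides only absolute constants.

**Theorem 1.** *Let $f$ be $L$-smooth and $\mu$-strongly convex, and let $0<\epsilon\le\Delta_0$. Suppose that $\Delta_{p,m}\le\epsilon/2$, where $r:=p+m\ge1$. Put*

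$$\chi:=1+\frac{\ln\ln d}{\ln(r+1)},\qquad S:=\Big\lceil\log_4\Big(3\Big(1+\frac m{m_0}\Big)\frac{\Delta_0}\epsilon\Big)\Big\rceil.$$

*Then Algorithm 1 satisfies $\mathbb E[f(w_s)]-f^*\le\epsilon$ for all $s\ge S$. The expected number of oracle calls made to compute $w_S$ is*

$$\mathcal C_{\mathrm{SeekLRGD}}=\mathcal O\Big(\chi\Big[\sqrt\kappa\,r\ln\frac{2\Delta_0}\epsilon+\kappa m\Big]\Big).\tag{3}$$

One run satisfies the theorem for all admissible pairs $(m,\epsilon)$, since they enter only through the stopping stage $S$. We always have $\chi=\mathcal O(\ln\ln d)$, and $\chi\le1+1/a$ if $r\ge(\ln d)^a$ for some $a>0$.

The hypothesis of [1] implies ours for every split $r=p+m$. Take $p=0$, so that the order of the columns is ignored entirely. For bounded $\chi$, the bound (3) still improves that of [1] by a factor of order at least $\min\{\sqrt\kappa,\ln(2\Delta_0/\epsilon)\}$. It improves the bound obtained from [7], [8] by the same factor and also removes the logarithm of $d$. Once $\ln(\Delta_0/\epsilon)\ge\sqrt\kappa$, it is within a constant of Nesterov's bound for a known subspace. If $m=0$ is known, the search can be omitted. The method is then restarted acceleration on the first $r$ columns, and (3) holds with $\chi=1$ for every $d$.

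Unlike the count in [1], ours is an expectation, and it uses query directions that mix many columns of $\mathbf U$. The result is aimed at high dimension. When $d\ll\kappa m$, methods whose cost grows with $d$, such as [3], [9], can be cheaper.

### A. Intuitive example: convex quadratic

**Example 1.** Let $f(x)=\frac12(x-x^*)^\top H(x-x^*)$ with any $\mu\mathbf I\preceq H\preceq L\mathbf I$. Suppose that $x^*$ has $r$ nonzero entries, one of which is $x_d^*$. Then $\Delta_{r',0}\ge\mu(x_d^*)^2/2$ for all $r'<d$. For small $\epsilon$, the guarantee of [1] is therefore of order $\kappa d\ln(d\Delta_0/\epsilon)$. On the other hand $\Delta_{0,r}=0$, so (3) applies with $m=r$ at every accuracy. If the other $r-1$ entries come first and are trusted, the search term drops from $\kappa r$ to $\kappa$.

Quadratics also explain the search term. Suppose that $m$ directions of curvature about $\mu$ carry most of the error, while all other directions have curvature about $L$. Each useful direction may then carry only a fraction of order $1/(\kappa m)$ of the squared gradient norm. Adaptive queries cannot overcome this.

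**Proposition 1.** *There is an absolute constant $c>0$ with the following property. Let $\kappa\ge4$, $m\ge1$, $d\ge p+\kappa^4m^2$, and let $\theta_0$ be fixed. Suppose that a randomized algorithm has expected suboptimality at most $\epsilon$ on every $L$-smooth, $\mu$-strongly convex quadratic with $\Delta_{p,m}\le\epsilon/2$ and $f(\theta_0)-f^*\le10^4\epsilon$. Then on some such quadratic it makes at least $c\kappa m$ oracle calls in expectation.*

In these dimensions, with $\chi$ bounded and $\Delta_0\ge10^4\epsilon$ an upper bound on the initial gap, (3) is therefore optimal up to a constant whenever $r\ln(2\Delta_0/\epsilon)=\mathcal O(\sqrt\kappa\,m)$. For $p=0$, the complexity is $\Theta(\kappa r)$ for all ratios $\Delta_0/\epsilon$ from $10^4$ up to $e^{\mathcal O(\sqrt\kappa)}$. We do not prove a matching lower bound when the first term of (3) dominates.

## IV. Proof of Main Results

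Write $e(x):=f(x)-f^*$. Strong convexity and the triangle inequality through the minimizer give

$$\|x-x'\|^2\le\frac4\mu\big(e(x)+e(x')\big).\tag{4}$$

### A. Proof of Theorem 1

Given $\theta_0$, let $T$ and $\bar x$ attain the minima in (1), and put $\delta:=e(\bar x)$. Thus $\bar x$ is supported on $[p]\cup T$, and $\mathbb E\delta\le\epsilon/2$. Define

$$\alpha_s:=\sum_{i\in T:\,|\bar x_i|\le2\lambda_s}\frac{|\bar x_i|}{\lambda_s},\qquad q_s:=\big|\{i\in T:|\bar x_i|>\lambda_s/2\}\big|,\qquad\gamma_s:=\frac{9\delta+e(w_s)}{8\mu\lambda_s^2}+\frac{\alpha_s}{64}.$$

**Lemma 1.** *Conditionally on $\theta_0$ and the earlier stages, $\mathbb E[e(w_{s+1})]\le\mu\lambda_s^2\gamma_s$, and the expected cost of stage $s$ is*

$$\mathcal O\big(\sqrt\kappa\,(p+q_s+\chi\sqrt r)+\chi\kappa\gamma_s\big).$$

The contribution of a fixed coordinate to $\alpha_s$ doubles from one stage to the next, and it disappears once it would exceed $2$. Hence

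$$\sum_{s\ge0}\alpha_s\le4m.\tag{5}$$

This is why each unknown direction is paid for only once.

**Accuracy.** Lemma 1 gives

$$\mathbb Ee(w_{s+1})\le\tfrac18\mathbb Ee(w_s)+\tfrac9{16}\epsilon+\tfrac1{64}\mu\lambda_s^2\,\mathbb E\alpha_s.$$

Unroll this recursion, using (5) and $8^{-(s-1-j)}\lambda_j^2\le4\lambda_s^2$ for $j<s$. We obtain

$$\mathbb Ee(w_s)\le8^{-s}\Delta_0+\tfrac9{14}\epsilon+\tfrac14\mu\lambda_s^2m\le\tfrac9{14}\epsilon+4^{-s}\Big(1+\frac m{m_0}\Big)\Delta_0.$$

For $s\ge S$, this is at most $(\frac9{14}+\frac13)\epsilon<\epsilon$.

**Total oracle complexity.** By (2) and the definition of $S$,

$$\frac1{\mu\lambda_S^2}\le\frac{12(m+m_0)}\epsilon.\tag{6}$$

We sum the terms of Lemma 1 over $s<S$ in three groups.

First, $\mathbb Ee(w_0)/(\mu\lambda_0^2)\le m_0$, and $\mathbb Ee(w_s)/(\mu\lambda_s^2)\le4\mathbb E\gamma_{s-1}$ for $s\ge1$. Consequently

$$\sum_{s<S}\mathbb E\gamma_s\le\frac{m_0}8+\frac12\sum_{s<S}\mathbb E\gamma_s+\frac{9\epsilon}{16}\cdot\frac1{3\mu\lambda_S^2}+\frac m{16}.$$

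With (6), this gives $\sum_{s<S}\mathbb E\gamma_s\le5(m+m_0)$. Since $\kappa m_0\le2\sqrt\kappa\,r$, these terms cost $\mathcal O(\chi(\kappa m+\sqrt\kappa\,r))$.

Second, if $m\ge1$, a coordinate $i\in T$ is counted in at most $\frac12\log_2(1+4\bar x_i^2/\lambda_S^2)$ of $q_0,\dots,q_{S-1}$. By (4), $\mathbb E\|\bar x\|^2\le6\Delta_0/\mu$. Jensen's inequality and (6) yield

$$\sum_{s<S}\mathbb Eq_s\le\frac m2\log_2\Big(1+288\frac{\Delta_0}\epsilon\Big(1+\frac{m_0}m\Big)\Big)=\mathcal O\Big(m\ln\frac{2\Delta_0}\epsilon+m_0\Big),$$

where $m_0\le2r$. If $m=0$, the sum vanishes.

Third, $S=\mathcal O(\ln(2\Delta_0/\epsilon)+\ln(1+m/m_0))$. Since $\ln(1+a)\le\min\{a,\sqrt a\}$,

$$p\ln(1+m/m_0)\le\sqrt\kappa\,m,\qquad\sqrt r\ln(1+m/m_0)\le(r\sqrt\kappa\,m)^{1/2}\le r+\sqrt\kappa\,m.$$

Thus $\sqrt\kappa(p+\chi\sqrt r)S$ also satisfies the bound (3). Adding the three groups proves the theorem. ∎

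### B. Proof of Lemma 1

We need a guarantee for the search and a bound on the derivatives that go unobserved.

**Lemma 2.** *There is a randomized routine $\mathrm{Search}$ which, given $N$ and access to linear measurements of $h\in\mathbb R^d$, returns a set $D$ such that*

$$\mathbb P(i\notin D)\le\Big(1+\frac{|h_i|^{3/2}}{2N}\Big)^{-1}\quad\text{whenever }|h_i|\ge1.$$

*The expectation of $|D|$ plus the number of measurements is $\mathcal O(\chi(\sqrt r+\|h\|^2/N))$. The routine does not depend on $r$.*

**Lemma 3.** *Conditionally on the history before a stage, every coordinate $i$ satisfies*

$$\mathbb E\sum_{t=1}^N|h_{t,i}|\,\mathbf 1\{i\notin I_t\}\le29N.$$

Fix the stage and drop the index $s$. Let $a_t=t/(4L)$ and $A_t=\sum_{j\le t}a_j=t(t+1)/(8L)$. Then

$$a_t^2\le\frac{A_t}{2L},\qquad\nu h_t=a_t\nabla f(y_t),\qquad A_ty_t=A_{t-1}x_{t-1}+a_tz_{t-1}.$$

Also $\mu A_N\ge2048$ and $\mu A_N=\mathcal O(1)$. Put $\Phi_t:=A_te(x_t)+\frac12\|z_t-\bar x\|^2\ge0$.

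**One iteration.** Convexity at $y_t$, applied toward $x_{t-1}$ and toward $\bar x$, gives

$$A_te(y_t)-A_{t-1}e(x_{t-1})-a_t\delta\le\nu\langle h_t,z_{t-1}-\bar x\rangle.$$

Since $z_{t-1}$ is supported on $I_t$, the right side is at most

$$\tfrac12\|z_{t-1}-\bar x\|^2-\tfrac12\|z_{t-1}-\nu\hat h_t-\bar x\|^2+\tfrac{\nu^2}2\|\hat h_t\|^2+\nu\sum_{i\notin I_t}|h_{t,i}\bar x_i|.$$

The function minimized by $z_t$ is nonnegative and $1$-strongly convex, so

$$\tfrac12\|z_t-\bar x\|^2\le\tfrac12\|z_{t-1}-\nu\hat h_t-\bar x\|^2+\nu\|\bar x_{W^c}\|_1.$$

With $\zeta_t:=a_t\delta+\nu\|\bar x_{W^c}\|_1+\nu\sum_{i\notin I_t}|h_{t,i}\bar x_i|$, these inequalities combine to

$$A_te(y_t)+\tfrac12\|z_t-\bar x\|^2\le\Phi_{t-1}+\zeta_t+\tfrac{\nu^2}2\|\hat h_t\|^2.\tag{7}$$

Smoothness gives $e(x_t)\le e(y_t)-\|\nabla f(y_t)_{I_t}\|^2/(2L)$, and hence $A_te(x_t)\le A_te(y_t)-\nu^2\|\hat h_t\|^2$. Therefore

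$$\Phi_t+\tfrac{\nu^2}2\|\hat h_t\|^2\le\Phi_{t-1}+\zeta_t.\tag{8}$$

Let $\Gamma:=\Phi_0+\sum_t\zeta_t$. We claim that

$$A_Ne(x_N)\le\Gamma,\qquad\nu^2\sum_t\|\hat h_t\|^2\le2\Gamma,\qquad\nu^2\|h_t\|^2\le A_te(y_t)\le2\Gamma.\tag{9}$$

The first two bounds follow by summing (8). The last chain uses $\|\nabla f(y)\|^2\le2Le(y)$, then (7) with $\Phi_{t-1}+\zeta_t\le\Gamma$ and $\frac{\nu^2}2\|\hat h_t\|^2\le\Gamma$.

**Suboptimality.** Since $W\subseteq I_t$ and $N\nu=\lambda$, Lemma 3 gives

$$\mathbb E\Gamma\le A_N\delta+\tfrac12\|(w-\bar x)_W\|^2+\sum_{i\notin W}\big(\tfrac12\bar x_i^2+30\lambda|\bar x_i|\big).$$

Consider $i\notin W$ with $\bar x_i\ne0$, so that $i\in T$ and $|w_i|\le\lambda$. If $|\bar x_i|\le2\lambda$, its summand is at most $31\lambda|\bar x_i|$. Otherwise $|\bar x_i|\le2|w_i-\bar x_i|$, and its summand is at most $15.5\,\bar x_i^2\le62(w_i-\bar x_i)^2$. By (4) and $\mu A_N\ge2048$,

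$$\mathbb E\Gamma\le A_N\delta+\frac{248}\mu\big(e(w)+\delta\big)+31\lambda^2\alpha\le A_N\mu\lambda^2\gamma.$$

Together with (9), this proves the first assertion. It also gives $\mathbb E\Gamma/\nu^2=\mathcal O(\kappa\gamma)$.

**Cost.** We count the four parts of $I_t$, including the measurements used to find $D_t$.

*Protected coordinates.* Any $i\in W\setminus[p]$ not counted by $q$ has $|w_i-\bar x_i|>\lambda/2$. Thus

$$|W|\le p+q+4\|w-\bar x\|^2/\lambda^2\le p+q+128\gamma.$$

These coordinates cost $N|W|$ calls.

*Momentum support.* If $i\notin W$ and $z_{t,i}\ne0$, soft thresholding gives $|z_{t,i}|\le|z_{t-1,i}|+\nu|\hat h_{t,i}|-\nu$. Using $|a|\le(1+a^2)/2$, we get for all $i\notin W$

$$|z_{t,i}|+\tfrac\nu2\mathbf 1\{z_{t,i}\ne0\}\le|z_{t-1,i}|+\tfrac\nu2\hat h_{t,i}^2.$$

Since $z_{0,i}=0$ for these $i$, summation yields $\sum_t|\mathrm{supp}(z_t)\setminus W|\le\sum_t\|\hat h_t\|^2\le2\Gamma/\nu^2$.

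*Revisited coordinates.* Credits are nonnegative integers, and each revisit spends one. So

$$\sum_t|R_t|\le\sum_{t,i}\lfloor|\hat h_{t,i}|\rfloor\le\sum_t\|\hat h_t\|^2\le2\Gamma/\nu^2.$$

*Search.* By Lemma 2 and (9), the $N$ searches and their outputs cost $\mathcal O(\chi(N\sqrt r+\mathbb E\Gamma/\nu^2))$ in expectation.

The sum of these four bounds has the stated order. ∎

### C. Proof of Lemma 2

We use the following tool. The factor $\ln(k+1)$ in it serves only to reduce $\chi$ from order $\ln\ln d$ to the value in Theorem 1.

**Lemma 4.** *For every integer $k\ge1$, there is a randomized routine that makes $\mathcal O(k(1+\ln\ln d/\ln(k+1)))$ adaptive linear measurements of $x\in\mathbb R^d$ and returns $\mathcal O(k)$ indices. Each fixed $i$ with $x_i^2\ge\|x\|^2/k>0$ is returned with probability at least $3/4$.*

**Construction.** Draw independent $\tau_i$ uniform on $(0,1)$, and put $x_i=h_i\min\{1,(N\tau_i)^{-2/3}\}$. A measurement of $x$ is a measurement of $h$, and

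$$\mathbb E\|x\|^2=\|h\|^2\Big(\frac1N+\int_{1/N}^1(N\tau)^{-4/3}d\tau\Big)\le\frac{4\|h\|^2}N.$$

Measure $x$ against two independent standard Gaussian vectors, and let $G$ be the sum of the squared results. Then $G=X\|x\|^2$, where $X$ has mean $2$ and density at most $1/2$ conditionally on $x$. Run Lemma 4 independently for each $k\in\{1,2,4,\dots\}$ with $k\le4G$. Let $D$ be the union of the outputs.

**Detection.** If $x_i\ne0$, at least $\log_2(2Xx_i^2)$ of these runs have $k\ge\|x\|^2/x_i^2$. Hence

$$\mathbb P(i\notin D\mid x)\le\frac12\int_0^\infty\min\{1,(2ax_i^2)^{-2}\}\,da=\frac1{2x_i^2}.$$

Let $|h_i|\ge1$ and $\varrho=|h_i|^{3/2}/N$. If $\varrho\le1$, then $|x_i|\ge1$ on the event $\tau_i\le\varrho$, so $\mathbb P(i\notin D)\le1-\varrho/2$. If $\varrho>1$, then always $x_i^2\ge\varrho^{4/3}$, so $\mathbb P(i\notin D)\le1/(2\varrho)$. Both bounds are at most $(1+\varrho/2)^{-1}$.

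**Cost.** The cost bounds of successive runs grow geometrically, so their sum has the order of the last one. Since $a/\ln(a+1)$ is increasing,

$$\frac k{\ln(k+1)}\le\frac{k+\sqrt r}{\ln(\sqrt r+1)}\le\frac{2(k+\sqrt r)}{\ln(r+1)}.$$

The total, including $|D|$, is thus $\mathcal O(\chi(\sqrt r+G))$. Finally, $\mathbb EG\le8\|h\|^2/N$. ∎

### D. Proof of Lemma 3

Let $V(c)=N/\sqrt{c+1}$. Condition on the history before iteration $t$. Write $c$ and $c^+$ for the credit of $i$ before and after the iteration, $h=|h_{t,i}|$, and $\pi=\mathbb P(i\notin I_t)$. We show that

$$\pi h+18\,\mathbb E[V(c^+)-V(c)]\le11.\tag{10}$$

Suppose that $h<2$. The credit can fall only if $c\ge1$ and $i\in R_t$. This has probability at most $c^{3/2}/N$ and raises $V$ by at most $N/(2c^{3/2})$. The left side of (10) is therefore at most $2+9$.

Suppose that $h\ge2$. If $i\notin I_t$, the credit is unchanged. If $i\in I_t$, then $c^+\ge c+\lfloor h\rfloor-1\ge c+h/3$. Since $V$ is convex and decreasing,

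$$V(c)-V(c^+)\ge\frac{Nh}{6(c+1+h/3)^{3/2}}\ge\frac{Nh}{6(c+h)^{3/2}}.$$

By Lemma 2 and the independence of $R_t$ and $D_t$, we have $\pi(1+c^{3/2}/N)(1+h^{3/2}/(2N))\le1$. Therefore

$$1-\pi\ge\pi\,\frac{c^{3/2}+h^{3/2}}{2N}\ge\pi\,\frac{(c+h)^{3/2}}{3N}.$$

The expected decrease of $V$ is at least $\pi h/18$, so (10) holds again.

Summing (10) over $t$, with $V(0)=N$ and $V\ge0$, gives the bound $11N+18N$. ∎

### E. Proof of Lemma 4

As in [14], we locate a coordinate by repeatedly shrinking a random set that contains it. We let searches at very different precisions share a measurement, and we separate them afterwards by successive cancellation, a standard device in multiuser communication.

**Preparation.** Assign each coordinate independently to one of $100k$ uniformly random buckets. Measure each bucket once with standard Gaussian coefficients, and divide it by the absolute value of the result. Zero buckets are left unchanged. A nonzero rescaled bucket has norm $1/|Z|$ with $Z$ standard normal, and this exceeds $a$ with probability at most $1/a$. Multiply the coordinates by independent random signs, and call the resulting vector $\tilde x$. Give each coordinate a *label*, an infinite string of independent fair bits.

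Let $n_1$ be a large absolute integer, and set

$$n_{\ell+1}=n_\ell+\lfloor n_\ell/25\rfloor,\qquad\eta_\ell=2^{-\lfloor n_\ell/25\rfloor}.$$

Then $2^{-n_\ell}\le\eta_\ell^{25}$, $\eta_{\ell+1}\le\eta_\ell^{1.03}\le\eta_\ell/4$, and $\eta_{\ell+80}\le\eta_\ell^{10}$. Let $\Lambda\ge1$ be minimal with $2^{n_{\Lambda+1}}\ge100d$, so that $\Lambda=\mathcal O(1+\ln\ln d)$.

A *cell* of level $\ell$ consists of the coordinates of one bucket whose labels begin with a given string of length $n_\ell$. Let $\phi_\ell(i)\in\eta_\ell\mathbb Z\cap[0,1)$ be the binary fraction formed by the next $n_{\ell+1}-n_\ell$ bits of the label of $i$. For a cell $C$, put

$$Y(C)=\sum_{i\in C}\tilde x_i\,(1,\phi_\ell(i))\in\mathbb R^2.$$

The *leader* of $C$ is its coordinate of largest magnitude, with ties broken by index. Let $Y^*(C)$ be the leader's term in this sum, or $0$ if $C$ is empty.

For each bucket and level, the following bounds hold even conditionally on the bucket assignment and on the label of one fixed coordinate:

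$$\mathbb P\big(\max_C\|Y(C)-Y^*(C)\|_\infty>\eta_\ell^5\big)\le7\eta_\ell,\tag{11}$$

$$\mathbb P\big(\max_C\|Y(C)\|_\infty>a\big)\le3/\sqrt a\qquad(a\ge1).\tag{12}$$

For (11), discard the event, of probability at most $\eta_\ell$, that the bucket norm exceeds $1/\eta_\ell$. Let $\sigma_C^2$ be the sum of squares of the non-leaders of $C$. Over the signs, each component of $Y(C)-Y^*(C)$ has fourth moment at most $3\sigma_C^4$. Moreover,

$$\sigma_C^4\le\sum_{i\in C}\tilde x_i^2\sum_{i'\in C\setminus\{i\}}\tilde x_{i'}^2.$$

Two coordinates of the bucket share a cell with probability $2^{-n_\ell}$, so $\mathbb E\sum_C\sigma_C^4\le\eta_\ell^{21}$. Markov's inequality bounds the remaining probability by $6\eta_\ell$.

For (12), discard the event that the bucket norm exceeds $\sqrt a$. Then $\mathbb E\sum_C\|Y(C)\|^2\le2a$, and Markov's inequality applies again.

**Jobs.** Create one job for each bucket and each string of length $n_1$. Number the jobs $1,\dots,B$, where $B=100k2^{n_1}$. At level $\ell$, a live job holds a string of length $n_\ell$, with cell $C$, and receives an estimate $\tilde Y$ of $Y(C)$. If $|\tilde Y_1|<\eta_\ell$, the job dies. Otherwise it appends the bits of the point of $\eta_\ell\mathbb Z\cap[0,1)$ nearest to $\tilde Y_2/\tilde Y_1$. After level $\Lambda$, each live job whose cell is a singleton returns that index.

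Call the estimate *accurate* if $\|\tilde Y-Y^*(C)\|_\infty\le3\eta_\ell^3$. An accurate estimate has two consequences.

- **(a)** If the leader has magnitude at least $2\eta_\ell$, the job survives.
- **(b)** If the job survives, the leader has magnitude at least $\eta_\ell/2$, and the ratio is within $6\eta_\ell^2<\eta_\ell/2$ of the leader's fraction. The job then appends the leader's bits, and that coordinate leads the next cell.

**Schedule.** Split the levels into passes of at most $\lceil\log_2B\rceil$ consecutive levels, and run the passes in order. In a pass with top level $\bar\ell$, the step $(j,\ell)$ of job $j$ takes place at time $j-2^{\bar\ell-\ell}$. Let $Y_{j,\ell}$ be $Y$ of its cell, or $0$ if the job is already dead. Steps at the same time whose levels agree modulo $80$ are called *partners*. For each group of partners, two measurements give

$$\sum\eta_\ell^{-4}Y_{j,\ell}.\tag{13}$$

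At time $j$, job $j$ makes a closing measurement of its own, namely the sum $\hat a_j$ of $\tilde x$ over its cell of level $\bar\ell+1$. For each level $\ell$ of the pass, it forms $\hat Y_{j,\ell}=\hat a_j(1,\phi)$, where $\phi$ is the fraction it appended at that level. A job that has died sets all $\hat Y_{j,\ell}=0$.

To obtain the estimate for $(j,\ell)$, subtract $\eta_{\ell'}^{-4}\hat Y_{j',\ell'}$ from (13) for every partner $(j',\ell')$ of higher level, and multiply by $\eta_\ell^4$. Such a partner closes at time

$$j'=j-2^{\bar\ell-\ell}+2^{\bar\ell-\ell'}<j-2^{\bar\ell-\ell-1}.$$

The estimate is therefore available before the next step of job $j$. A pass takes $\mathcal O(B)$ time steps with at most $161$ measurements each. The total is $\mathcal O(B(1+\Lambda/\log_2B))$, as required.

**Accuracy of the estimates.** Regard the closing measurement as a step of level $\bar\ell+1$ in the same pass, with no partners. Call a step $(j,\ell)$ *regular* if both of the following hold:

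- The bad event in (11) does not occur for its bucket and level.
- For each lower partner, all cells of that partner's bucket and level satisfy $\|Y(C)\|_\infty\le\eta_\ell^{-1/2}$.

By (11) and (12), a step is irregular with probability at most $10\ell\eta_\ell^{1/4}$.

Recursively, call a step *clean* if it is regular, the job's next step in the pass (if any) is clean, and $(j',\ell'-1)$ is clean for each higher partner $(j',\ell')$. This property depends only on the preparation. Its definition refers to at most one step on each higher level, so unrolling it involves at most $2^\ell$ steps of level $\ell$. Summing over the passes, a fixed job has an unclean step with probability at most

$$2\sum_{\ell\ge1}2^\ell\cdot10\ell\,\eta_\ell^{1/4}\le0.01,\tag{14}$$

provided that $n_1$ is large enough.

We show by downward induction on $\ell\le\bar\ell$ that a clean step $(j,\ell)$ of a live job receives an accurate estimate. Let $(j',\ell')$ be a higher partner. If $j'$ died before level $\ell'$, then $Y_{j',\ell'}=\hat Y_{j',\ell'}=0$. Otherwise $j'$ survived level $\ell'-1>\ell$, and all its steps in the pass from that level on are clean. By induction and (b), its leader has magnitude at least $\eta_{\ell'-1}/2\ge2\eta_{\ell'}$. By (a) and (b), the job follows this leader to the end of the pass. Regularity at levels $\ell'$ and $\bar\ell+1$ then gives

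$$\|Y_{j',\ell'}-\hat Y_{j',\ell'}\|_\infty\le2\eta_{\ell'}^5.$$

After the subtraction, the higher partners therefore contribute at most $\sum_{\ell'}2\eta_{\ell'}\le1$ to (13). The lower partners contribute at most $\eta_\ell^{-1/2}\sum_{\ell''\le\ell-80}\eta_{\ell''}^{-4}\le\eta_\ell^{-1}$. Hence

$$\|\tilde Y-Y^*(C)\|_\infty\le\eta_\ell^4(1+\eta_\ell^{-1})+\eta_\ell^5\le3\eta_\ell^3,$$

which completes the induction.

**Success.** Let $x_i^2\ge\|x\|^2/k>0$. With probability at least $0.98$, the rest of its bucket has squared norm at most $x_i^2/2$ before rescaling. Then $i$ leads every cell that contains it. If also $|Z|\le3$ for this bucket, which has probability above $0.99$, then $|\tilde x_i|\ge1/4\ge2\eta_1$.

Conditioning on the buckets and on the label of $i$ fixes the job that initially contains $i$, so (14) applies to that job. Finally, the level-$(\Lambda+1)$ cell of $i$ is a singleton with probability at least $0.99$. When all these events occur, (a) and (b) show that the job returns $i$. This has probability at least $0.95$. ∎

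### F. Proof of Proposition 1

Rescale so that $\mu=1$ and $\epsilon=m/10^4$. We may assume $p=0$, by placing the known function $\frac12\|\cdot\|^2$ on the trusted coordinates.

**Instances.** Let $T$ be a uniformly random $m$-subset of $[d]$. Let $D_T$ be diagonal, with entries $2$ on $T$ and $\kappa-1$ elsewhere. Let $E$ be a symmetric matrix with independent centered Gaussian entries, of variance $\tau^2=1/(10^5d)$ above the diagonal and $2\tau^2$ on it. With an independent $\xi\sim\mathcal N(0,\mathbf I)$, $\beta=10^{-8}$ and $\sigma^2=\beta\kappa m/d$, set

$$H=D_T+E,\qquad b=\mathbf 1_T+\sigma\xi,\qquad f(x)=\tfrac12x^\top Hx-b^\top x.$$

The standard bound $\mathbb P(\|E\|>3\tau\sqrt d)\le2e^{-d/4}$ [18] gives $\|E\|\le0.01$ with probability at least $0.999$. In that case $\mathbf I\preceq D_T/2\preceq H\preceq\kappa\mathbf I$. For $\bar x=\mathbf 1_T/2$ we have $\nabla f(\bar x)=E\bar x-\sigma\xi$, so

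$$e(\bar x)\le\|E\bar x\|^2+2\sigma^2\xi^\top D_T^{-1}\xi.$$

The first term is at most $\epsilon/4$. The second has mean at most $4\beta m$, because $\mathrm{tr}(D_T^{-1})\le2d/\kappa$. It therefore exceeds $\epsilon/4$ with probability below $0.002$. Outside these exceptional events, $e(\bar x)\le\epsilon/2$ and $e(0)\le\bar x^\top H\bar x+2e(\bar x)\le m$. Thus the instance is admissible, with $e(\bar x)\le\epsilon/2$, with probability at least $0.99$.

**Optimization recovers $T$.** Suppose that the expected cost is at most $Q$ on every admissible instance. We may assume $20Q\le d$. Stop the algorithm after $\lfloor10Q\rfloor$ calls, with output $0$ if it has not finished. By Markov's inequality and (4), with probability at least $0.99\cdot0.8$ its output satisfies $e(\hat x)\le10\epsilon$ and $\|\hat x-\bar x\|^2\le42\epsilon$.

Let $\hat T$ index the $m$ largest entries of $\hat x$, and pair $T\setminus\hat T$ with $\hat T\setminus T$. Each pair contributes at least $1/8$ to $\|\hat x-\bar x\|^2$. On the event above, $|T\setminus\hat T|\le336\epsilon<0.04m$. For $J$ uniform in $T$, it follows that $\mathbb P(J\in\hat T)\ge3/4$.

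**Few queries do not recover $T$.** Apply Gram–Schmidt to the query points and directions, and pad the result to $q=2\lfloor10Q\rfloor$ vectors. The algorithm can then be simulated by choosing orthonormal $v_1,\dots,v_q$ adaptively and observing, in round $a$, the values $\langle b,v_a\rangle$ and $v_a^\top Hv_{a'}$ for $a'\le a$. By rotational invariance, given $T$ and the past, these are independent Gaussians. Their variances are $\sigma^2$ for the first, $\tau^2$ for $a'<a$, and $2\tau^2$ for $a'=a$.

Fix $T'=T\setminus\{J\}$ and the algorithm's random seed. Let $P_j$ be the law of the observations for $T=T'\cup\{j\}$, and let $P_0$ be the law with $T'$ in place of $T$. The conditional means under these two laws differ by $v_{a,j}$ for the first observation, and by $-(\kappa-3)v_{a,j}v_{a',j}$ for the others.

Cut the transcript just before the first round in which $\sum_{a'\le a}v_{a',j}^2$ would exceed $\bar s:=\sigma^2/100$. By the chain rule, the Kullback–Leibler divergence between the cut transcripts is at most

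$$\frac{\bar s}{2\sigma^2}+\frac{\kappa^2\bar s^2}{4\tau^2}=\frac1{200}+\frac{5\beta^2\kappa^4m^2}{2d}\le\frac1{100}.$$

The cut transcript determines the event "a cut occurs or $j\in\hat T$". Pinsker's inequality therefore gives

$$P_j(j\in\hat T)\le P_0(j\in\hat T)+P_0\Big(\sum_av_{a,j}^2>\bar s\Big)+0.1.$$

Average over the $d-m+1\ge d/2$ possible values of $j$, using $|\hat T|=m$ and $\sum_{a,j}v_{a,j}^2=q$. Then average over $T'$ and the seed. We obtain

$$\frac34\le\frac{2m}d+\frac{200q}{\beta\kappa m}+0.1.$$

Since $2m/d<0.01$, this forces $20Q\ge q\ge\beta\kappa m/400$. ∎
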